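\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NX}{\mathcal{N}}
\newcommand{\FX}{\mathcal{F}}
\newcommand{\LX}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Plan-based backpressure control for urban networks with metered entries: maximum stability and the price of local information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure signal control is decentralized, needs no knowledge of demand, and is maximally stable when roads have unlimited storage. Li and Jabari stated the same guarantee for position weighted backpressure (PWBP) in stochastic continuum networks with spillback. We show that PWBP can be unstable at arbitrarily low load, and we determine how much of the guarantee other policies can recover.

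We use a known Markov model of the roads in slotted time, which may include finite storage, first or second order dynamics, lost times, random turning and incidents. Entries are metered, the network starts empty, arrivals are i.i.d.\ with finite variance, and disturbances at different intersections are independent. The benchmark is the set of demands stabilized by centralized, demand-aware policies that keep the roads clearable in bounded expected time. (i) A single centralized policy that does not know the demand stabilizes the whole interior of this set. (ii) Suppose that the trips from each origin stay in a region of diameter $D$, and that intersections observe traffic up to distance $R$ and share a clock and random numbers. Then they can attain any fraction below $(1-2D/R)_+^2$ of the largest down-closed subset of the benchmark set. (iii) This order is optimal: the worst-case loss is $\Theta(D/R)$ for $R\ge D$, and no positive fraction can be guaranteed for $R<D$. The lower bounds hold in kinematic wave networks. We prove that the policies exist, but not that they can be computed efficiently.

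\medskip
\noindent\textbf{Keywords}: Decentralized control, backpressure, maximum stability, finite storage, stochastic traffic flow, intersection control
\end{abstract}

\section{Introduction}

The flow that a green light produces depends on whether vehicles have reached the stop line and on whether there is room for them downstream. Both depend on earlier decisions at other intersections. A central controller can account for this coupling, but it needs current measurements from the whole network. A local controller needs much less, and one would like to know how much capacity it gives up.

For networks of point queues it gives up none. The backpressure (BP) rule of Tassiulas and Ephremides \cite{TE}, adapted to signals in \cite{Wong,Var}, uses only adjacent queues and stabilizes every demand in the interior of the stabilizable set. This property is called maximum stability. The surveys \cite{Levin,Asif} cover the many later variants, and \cite{Asif} identifies unlimited storage as an assumption on which the proof rests.

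Finite storage has been addressed by normalizing the pressures \cite{Greg} and by guarantees that depend on the buffer sizes \cite{Xiao,GLS,LMS}. These guarantees are measured against the point queue region, which may be out of reach for every policy when blocks are short \cite{DG}. Li and Jabari \cite[Theorem 3.1]{LJ} stated a much stronger result. For general stochastic continuum dynamics, their local rule, position weighted backpressure (PWBP), is to stabilize the network whenever some policy can. Their framework remains in use \cite{ZT}. Proposition~\ref{P:pwbp} below shows that the statement fails already at an isolated intersection. This leaves two questions. Is any policy maximally stable in such generality? Can it be local?

The closest answers come from communication networks. Neely \cite{Neely} and Celik, Le and Modiano \cite{CLM} solve a queue-weighted control problem once per frame when service has an internal state. Bhambay, Vasantam and Walton \cite{BVW} prove maximum stability when service is a Markov decision process. Their policy is centralized, and their model has finitely many states and actions and assumes that one can always serve less. On the second question, Jung and Shah \cite{JS} and Sarkar and Ray \cite{SR} approach capacity by partitioning a wireless network. Their service processes have no controlled internal state, so a change of partition leaves nothing behind on the links. Delayed information is known to shrink the throughput region \cite{YS,Reddy}.

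This paper answers both questions for slotted road networks with metered entries, under the assumptions of Section~\ref{S:model}. We compare with all \emph{gridlock-free} policies, meaning those after which the roads can always be emptied in bounded expected time. Let $\Gamma$ be the set of demands that such policies can stabilize, and let $\Lambda$ be its largest down-closed subset.
\begin{itemize}
\item One centralized policy, which does not know the demand, strongly stabilizes the interior of $\Gamma$ (Theorem~\ref{T:global}). The state space may be a continuum and may contain gridlocked states. No monotonicity and no minimum storage are needed. If only the arrivals are random and the network is connected, shared random numbers and one-bit messages between adjacent intersections suffice (Corollary~\ref{C:det}).
\item If the trips from each origin stay in a region of diameter $D$, then observation up to distance $R$, with shared random numbers, attains any fraction below $(1-2D/R)_+^2$ of $\Lambda$. The bound on the backlog per origin depends on the network only through local data (Theorem~\ref{T:local}).
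\item There are kinematic wave corridors with random incidents on which every policy of radius $R\ge D$ loses a fraction at least $D/(15R)$, even if it knows the demand and the entire past of the network (Theorem~\ref{T:lower}). Hence no change of position weights, and no other rule of fixed radius, is maximally stable on all networks of this class.
\end{itemize}
To our knowledge, these are the first matching bounds on the capacity cost of local information in road networks with finite storage.

Several tools are borrowed. Besides max-weight selection over frames, we use frames that grow with the backlog \cite{CBWM}, safety stocks as in discrete-review control \cite{Mag}, and shifted grids \cite{HM,JS,SR}. The lower bound embeds in a traffic model the parity obstruction on paths that is familiar from distributed computing \cite{Linial}. Our policies are far less simple than PWBP. They require the network model and an offline computation whose cost we do not bound, and their frames may be long.

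Section~\ref{S:model} sets out the model, the capacity region and the policies. Section~\ref{S:stab} proves stability. Section~\ref{S:counter} gives the counterexamples, and Section~\ref{S:conc} concludes.

\section{Problem formulation}\label{S:model}

\subsection{Notation}

The network is a finite directed graph. Its nodes $n\in\NX$ are intersections, located in the plane, and distances are taken in the maximum norm. Its arcs are roads of finite storage. Vehicles enter through a finite set $S$ of sources, each a point queue attached to a node.

The \emph{footprint} $K_s\subseteq\NX$ of a source $s$ consists of its own node and both ends of every arc that its vehicles can enter. Its \emph{reach} $D_s$ is the diameter of $K_s$. If vehicles turn at random with no limit on trip length, $K_s$ may be the whole network. If routes are declared and queued separately at the origins, each route is a source whose footprint is that route. For $B\subseteq\NX$ put $S(B)=\{s:K_s\subseteq B\}$. The \emph{subnetwork} $B$ consists of the nodes of $B$, the arcs between them, and the sources $S(B)$.

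Inequalities between vectors are coordinatewise. We write $\|q\|=\sum_s|q_s|$, $|q|^2=\sum_s q_s^2$ and $x_+=\max(x,0)$.

\subsection{Stochastic arc dynamics}

Decisions are made at times $t=0,1,\dots$, and slot $t$ is the interval $[t,t+1)$. Traffic may move continuously within a slot. The state $X_n(t)$ describes the arcs ending at $n$ and the signal timers at $n$. It lies in a standard Borel space, so it may include density and speed profiles, driver attributes and turning intentions.

Each node has two disturbances. The first, $\xi_n(t)$, is a finite Markov chain that is observed at the start of the slot, such as the status of an incident. The second, $\zeta_n(t)$, is i.i.d.\ over time and unobserved. It generates, for instance, turning choices and driver parameters. All these processes are mutually independent. Given the controls $u(t)=(u_n(t))$, the roads evolve by a known measurable map
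\begin{equation}\label{E:dyn}
\big(X(t+1),Y(t)\big)=\Phi\big(X(t),u(t),\xi(t),\zeta(t)\big),
\end{equation}
where $Y_s(t)$ is the volume admitted from source $s$. For a continuum model, $\Phi$ is the solution operator over one slot, which we take to be well defined. No particular flux function or junction model is assumed.

\subsection{Boundary dynamics and intersection control}

The control $u_n(t)$ includes a signal setting, chosen from a set that may depend on $X_n(t)$. Minimum greens and clearance intervals can be imposed in this way. We make three assumptions.
\begin{itemize}
\item[(A1)] \emph{Metered entries.} For each source $s$ at $n$, the control $u_n(t)$ includes an \emph{offer} $g_s(t)\in[0,\min\{Q_s(t),C\}]$, where $Q_s(t)$ is the source queue and $C$ is a constant. The admitted volume satisfies $0\le Y_s(t)\le g_s(t)$. Queues affect the roads only through offers.
\item[(A2)] \emph{Separation.} Each subnetwork $B$ has a map $\Phi_B$ of the form \eqref{E:dyn} that involves only its own states, controls and disturbances. If $\NX$ is partitioned into sets $B_i$, and all vehicles on the roads or on offer come from $\bigcup_iS(B_i)$, then each part evolves by $\Phi_{B_i}$.
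\item[(A3)] \emph{Rest.} Each node has a rest state, in which its incoming arcs are empty and its timers have expired, and an idle control, which makes no offers. A subnetwork whose nodes are all at rest stays at rest under idle controls.
\end{itemize}
Assumption (A2) says that streams which share no intersection do not affect each other.

\medskip\noindent\textbf{Exogenous arrivals.} The source queues satisfy
\[
Q(t+1)=Q(t)-Y(t)+A(t).
\]
The vectors $A(t)\ge0$ are i.i.d.\ and independent of the disturbances, with mean $\lambda$ and $\EE A_s(t)^2\le a<\infty$. The network starts at rest with $Q(0)=0$.

\medskip\noindent\textbf{Information.} Controllers share a clock and a random signal, drawn afresh in each slot and independently of everything else. The history $\FX_t$ consists of $X,\xi,Q$ up to time $t$, and of $Y$ and the random signal before slot $t$. A \emph{policy} chooses $u(t)$ from $\FX_t$ and the current random signal. It is \emph{$R$-local} if each $u_n(t)$ uses only the random signal and the history of $X,\xi,Q,Y$ at nodes within distance $R$ of $n$.

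\subsection{Network capacity region}

Finite storage permits states from which no control can empty the roads. We compare with policies that avoid them.

\begin{definition}[Gridlock-free policy]\label{D:free}
A policy $\pi$ is \emph{gridlock-free} if there is a constant $F$ with the following property. For each $t$, some policy $\pi^t$ agrees with $\pi$ before slot $t$, makes no offers from slot $t$ on, and satisfies
\[
\EE[t^*-j\mid\FX_j]\le F\quad\text{on }\{t^*>j\},\qquad j\ge t,
\]
where $t^*$ is the first time from $t$ on at which the network is at rest.
\end{definition}

If a fixed rule without offers brings every reachable state to rest in bounded expected time, then all policies are gridlock-free.

\begin{definition}[Capacity region]\label{D:cap}
A vector $\nu\ge0$ is \emph{stabilizable} if, for some arrival law with mean $\nu$, some gridlock-free policy gives $\EE Q(t)/t\to0$ from every value of $\xi(0)$. Let $\Gamma$ be the set of stabilizable vectors, and let
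\[
\Lambda=\{\lambda\ge0:\ \nu\in\Gamma\text{ whenever }0\le\nu\le\lambda\}.
\]
A vector $\lambda$ is \emph{strictly stabilizable} if $\Gamma$ contains all vectors that have the same support as $\lambda$ and are sufficiently close to it. The sets $\Gamma(B)$ and $\Lambda(B)$ are defined in the same way for a subnetwork $B$.
\end{definition}

The policy in this definition may be centralized and may depend on the arrival law. We have $0\in\Lambda\subseteq\Gamma\subseteq[0,C]^S$. Interior points of $\Gamma$ are strictly stabilizable, and so are the points of $\alpha\Lambda$ for $0\le\alpha<1$. The two sets coincide when lowering a demand never destroys stabilizability, as is the case for point queues.

To see how storage changes the region, take one street with capacity $1$ per slot and storage $b<1$. Suppose that in each slot each of its two intersections is blocked with probability $1/2$, independently. Either intersection alone could pass $1/2$ per slot. However, the average of the entering and leaving volumes is at most $1$ when both ends are unblocked, and at most $b/2$ when only one is. So no demand above $(1+b)/4$ is stabilizable.

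\subsection{Plan-based backpressure (PBP)}

BP chooses among phases. Our policies choose among feedback plans that begin and end with empty roads. Vehicle positions enter through the plan, and queue lengths enter through the choice of plan.

\begin{definition}[Plan]
Let $\nu\ge0$, $0<\eta\le1$, $T\in\mathbb N$ and $F\ge0$. A \emph{$(\nu,\eta,T,F)$-plan} for $B$ is a rule for controlling the subnetwork $B$ from rest. It reads neither the queues nor the arrivals. For every initial value of the disturbances it has the following properties.
\begin{itemize}
\item[(P1)] Offers are at most $C$ and are made only in the first $T$ slots. The volume admitted so far from $s$, plus the current offer, never exceeds $(1+\eta)T\nu_s$.
\item[(P2)] The expected total volume admitted from $s$ is at least $(1-\eta)T\nu_s$.
\item[(P3)] The plan ends at the first time $T+\tau\ge T$ at which $B$ is at rest. For $j\ge0$, the conditional expectation of $\tau-j$ given the history at time $T+j$ is at most $F$ on $\{\tau>j\}$.
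\end{itemize}
\end{definition}

Lemma~\ref{L:plan} provides plans for every stabilizable $\nu$. By (P1), a plan can be executed whenever the queues at its start are at least $(1+\eta)T\nu$. Given queues $q$ and a finite \emph{library} $\LX$ of stabilizable vectors containing $0$, PBP selects
\begin{equation}\label{E:select}
\nu\in\arg\max\big\{\ip{q}{\nu'}:\ \nu'\in\LX,\ (1+\eta)T\nu'\le q\big\},
\end{equation}
with ties broken in a fixed order.

\medskip\noindent\textbf{Global PBP.} Fix a sequence $\nu^1=0,\nu^2,\dots$ in $\Gamma$ that contains, for every $U\subseteq S$, a dense subset of the vectors in $\Gamma$ with support $U$. By Lemma~\ref{L:plan} there are integers $1=T_1<T_2<\cdots$ such that a $(\nu^j,1/k,T,T/k)$-plan exists whenever $j\le k$ and $T\ge T_k$. For $k=1$ the idle plan serves.

\begin{algo}[One frame of global PBP]\label{A:global}\leavevmode
\begin{enumerate}
\item Read the queues $q$. Set $T=T(q)=\lceil\sqrt{1+\|q\|}\,\rceil$, and let $k$ be the largest index with $T_k\le T$.
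\item Select $\nu$ by \eqref{E:select} with $\LX=\{\nu^1,\dots,\nu^k\}$ and $\eta=1/k$.
\item Run a $(\nu,1/k,T,T/k)$-plan. The next frame begins when it ends.
\end{enumerate}
\end{algo}

\noindent\textbf{Local PBP.} Fix $R>0$ and $\varepsilon\in(0,1)$, and put $L=R/2$ and $\eta=\varepsilon/4$. A \emph{block} is the nonempty set of nodes in a half-open, axis-parallel square of side $L$. There are finitely many blocks. Each block $B$ has a finite library $\LX_B\subseteq\Lambda(B)$, given by Lemma~\ref{L:lib}. Choose $F$ and $T_0$ so that $(\nu,\eta,T,F)$-plans exist for all blocks $B$, all $\nu\in\LX_B$ and all $T\ge T_0$. Let $J$ be the largest number of nodes in a closed axis-parallel square of side $3L$. Fix positive integers
\begin{equation}\label{E:WT}
W\ge JF/\eta,\qquad T\ge\max\{T_0,W/\eta\},\qquad P=W+T.
\end{equation}
Frames begin at the multiples of $P$.

\begin{algo}[One frame of local PBP]\label{A:local}\leavevmode
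\begin{enumerate}
\item Use the random signal to shift the square grid of side $L$ by a uniform vector in $[0,L)^2$. This partitions $\NX$ into blocks.
\item Each block $B$ reads the queues $q_s$, $s\in S(B)$, and selects $\nu_B$ by \eqref{E:select} with $\LX=\LX_B$.
\item Wait $W$ slots. Then $B$ starts its $(\nu_B,\eta,T,F)$-plan if all nodes within distance $L$ of $B$ are at rest. Otherwise $B$ starts no plan in this frame.
\end{enumerate}
A plan runs until it ends, even if that is in a later frame. Nodes that belong to no running plan are idle.
\end{algo}

The test in step 3 deals with vehicles left on the roads by earlier partitions. No block has to wait for the whole network to empty.

\section{Network stability}\label{S:stab}

\subsection{Lyapunov function and stability}

The network is \emph{strongly stable} if
\[
\overline Q:=\limsup_{t\to\infty}\frac1t\sum_{j<t}\EE\|Q(j)\|<\infty.
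\]
Vehicles on the roads add only a bounded amount. Strong stability implies the condition $\EE Q(t)/t\to0$ of Definition~\ref{D:cap}. Indeed, a queue falls by at most $C$ per slot, so a mean queue of order $t$ at time $t$ would contribute order $t^2$ to the sum up to time $2t$. Our policies therefore meet a stronger stability requirement than the benchmark does.

\begin{lemma}\label{L:drift}
Let frames begin at stopping times $0=t_0<t_1<\cdots$ and last at least $P_0\ge1$ slots each. Put $Z_i=\sum_{t_i\le t<t_{i+1}}\|Q(t)\|$. Suppose that a finite function $V\ge0$ and constants $\delta>0$ and $K$ satisfy
\[
\EE\big[V(Q(t_{i+1}))+\delta Z_i\mid\FX_{t_i}\big]\le V(Q(t_i))+K\qquad\text{for all }i.
\]
Then $\overline Q\le K/(\delta P_0)$.
\end{lemma}

\begin{proof}
By induction each $\EE V(Q(t_i))$ is finite. Summing gives $\delta\sum_{i<m}\EE Z_i\le V(0)+Km$. The first $m=\lceil t/P_0\rceil$ frames cover the first $t$ slots. Divide by $\delta t$ and let $t\to\infty$.
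\end{proof}

\subsection{Stability of global PBP}

\begin{lemma}\label{L:plan}
For each $\nu\in\Gamma(B)$ there is an $F$ such that, for every $\eta\in(0,1]$, a $(\nu,\eta,T,F)$-plan for $B$ exists for all sufficiently large $T$. Every plan with constant $F$ has $\EE\tau\le F$ and $\EE\tau^2\le2F^2$.
\end{lemma}

\begin{proof}
Take an arrival law and a policy $\pi$ as in Definition~\ref{D:cap}, with the constant $F$ of Definition~\ref{D:free}. Use the random signal to simulate arrivals from this law, and let $\widetilde A(t)$ be their total before slot $t$. Run $\pi$ on the real roads, but show it the simulated queues
\[
\widetilde Q(t)=\widetilde A(t)-\sum_{j<t}Y(j).
\]
Let $\sigma$ be the smaller of $T$ and the first time at which $\widetilde A_s(t)>(1+\eta)T\nu_s$ for some $s$. From time $\sigma$ follow $\pi^\sigma$ until $B$ is at rest, and then idle.

For $t<\sigma$, the admitted volume plus the offer is at most $\widetilde A_s(t)$. This gives (P1). Applying Definition~\ref{D:free} on each event $\{\sigma=t\}$ gives (P3). For (P2), couple the plan with a run of $\pi$ that is not stopped. The expected volume admitted from $s$ is at least
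\[
T\nu_s-\EE_\pi\widetilde Q_s(T)-CT\,\PP(\sigma<T).
\]
The second term is $o(T)$ by the choice of $\pi$. The third is $o(T)$ by the law of large numbers, since sources with zero mean have no simulated arrivals. Both estimates are uniform over the finitely many initial values of the disturbances. So (P2) holds for large $T$ when $\nu_s>0$, and it is trivial when $\nu_s=0$.

Finally, (P3) with $j=0$ gives $\EE\tau\le F$, and
\[
\tfrac12\EE\tau^2\le\sum_{j\ge0}\EE(\tau-j)_+\le F\sum_{j\ge0}\PP(\tau>j)\le F^2.\qedhere
\]
\end{proof}

Since $\Gamma$ need not be down-closed, a short queue may rule out the very plans that would serve a long one. The proof below shows that the arrivals of one frame usually provide enough vehicles for the next. It adds a penalty to the Lyapunov function for the states where they do not.

\begin{theorem}[Maximum stability of global PBP]\label{T:global}
In the model of Section~\ref{S:model}, Algorithm~\ref{A:global} strongly stabilizes the network for every arrival law whose mean is strictly stabilizable. The algorithm does not depend on the arrival law.
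\end{theorem}

\begin{proof}
Let $U$ be the support of the mean $\lambda$, and assume $m=|U|\ge1$. Queues outside $U$ stay empty. Consider a frame that begins with queues $q$, and condition on the history at its start. Let $P=T+\tau$ be its length, and let $\bar A$ and $\bar Y$ be its total arrivals and admissions. It ends with queues $q'=q+\bar A-\bar Y$. Put
\[
H(q)=T(q)\ip{q}{\lambda}.
\]
Asymptotic notation refers to $\|q\|\to\infty$ and is uniform in the history. In this limit $k\to\infty$, the quantity $H=H(q)$ is of exact order $\|q\|^{3/2}$, and $T^2=o(H)$.

\emph{Step 1: quadratic drift.} Lemma~\ref{L:plan} gives $\EE P\le(1+1/k)T$ and $\EE P^2\le6T^2$. The plan does not read the real arrivals, so $P$ is independent of them. Hence $\EE\bar A=\lambda\EE P$ and $\EE\bar A_s^2\le6aT^2$. Also $\bar Y_s\le CT$. By (P2), the selected vector $\nu$ satisfies
\begin{equation}\label{E:quad}
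\tfrac12\EE|q'|^2-\tfrac12|q|^2\le(1+1/k)H-(1-1/k)T\ip{q}{\nu}+O(T^2).
\end{equation}
In particular, the left side is at most $(1+o(1))H$.

\emph{Step 2: stocked states.} Let $\beta\in(0,1/4)$. For $s\in U$, consider the vectors $\nu'$ with support $U$ such that
\[
\nu'_s/\lambda_s\in[1+6m\beta,\,1+7m\beta],\qquad
\nu'_j/\lambda_j\in[1-4\beta,\,1-3\beta]\quad(j\in U\setminus\{s\}).
\]
Since $\lambda$ is strictly stabilizable, we can fix $\beta$ so small that these $m$ boxes lie in $\Gamma$. Each box then contains a term $\nu^{(s)}$ of the dense sequence. All $m$ terms are in the library once $\|q\|$ is large.

Call $q$ \emph{stocked} if $q\ge(1-2\beta)T(q)\lambda$. Suppose that $q$ is stocked and large, and let $s$ maximize $q_s\lambda_s$. Then $q_s\lambda_s\ge\ip{q}{\lambda}/m$, so $q_s$ is of order $\|q\|$ and exceeds $2CT$. Moreover $(1+1/k)(1-3\beta)\le1-2\beta$. Thus $\nu^{(s)}$ is feasible in \eqref{E:select}, and
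\[
\ip{q}{\nu}\ge\ip{q}{\nu^{(s)}}\ge(1-4\beta)\ip{q}{\lambda}+6m\beta\,q_s\lambda_s\ge(1+2\beta)\ip{q}{\lambda}.
\]
At stocked states, the left side of \eqref{E:quad} is therefore at most $(-2\beta+o(1))H$.

\emph{Step 3: the next state is usually stocked.} This step applies whether or not $q$ is stocked. By (P1) and \eqref{E:select} we have $\bar Y\le q$, so $q'\ge\bar A$. With probability tending to one, the arrivals of the first $T$ slots are at least $(1-\beta)T\lambda$. Since $\EE\|\bar A\|=o(\|q\|)$, we also have $T(q')\le(1+\beta)T$ with probability tending to one. As $1-\beta\ge(1-2\beta)(1+\beta)$, it follows that $\PP(q'\text{ is not stocked})\to0$. Furthermore,
\[
H(q')=O\big(\|q\|^{3/2}+\|\bar A\|^{3/2}\big),\qquad \EE\|\bar A\|^{3/2}=O(T^{3/2})=o(H).
\]
Together these give
\begin{equation}\label{E:pen}
\EE\big[H(q')\one\{q'\text{ is not stocked}\}\big]=o(H).
\end{equation}

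\emph{Step 4: conclusion.} Define
\[
V(q)=\tfrac12|q|^2+2H(q)\one\{q\text{ is not stocked}\}.
\]
By Steps 1 and 2 and \eqref{E:pen}, the drift $\EE V(q')-V(q)$ is at most $(-2\beta+o(1))H$ at stocked states and at most $(-1+o(1))H$ at the others. So it is at most $-\beta H$ for all large $q$. The sum $Z$ of the queue lengths over the frame satisfies
\[
\EE Z\le\EE\big[P(\|q\|+\|\bar A\|)\big]\le2T\|q\|+6\|\lambda\|T^2=O(H).
\]
Hence, for some $\delta>0$, we have $\EE V(q')+\delta\,\EE Z\le V(q)$ outside a bounded set of $q$. On that set the left side is bounded, by the moment bounds of Step 1. Lemma~\ref{L:drift} applies with $P_0=1$.
\end{proof}

\begin{corollary}\label{C:det}
Suppose that the roads have no disturbances and that the underlying undirected graph is connected. Then the conclusion of Theorem~\ref{T:global} holds for a policy in which each node observes only its own source queues and the random signal, and sends one bit per slot to each adjacent node.
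\end{corollary}

\begin{proof}
Begin each frame with an idle period, in which the rounded queues $\lfloor q\rfloor$ are collected and broadcast along a spanning tree in a self-delimiting binary code. For a constant $c$ depending on the graph and on $|S|$, a period of $c\lceil\log_2(2+\|\lfloor q\rfloor\|)\rceil$ slots suffices, and every node knows when it ends. Then run Algorithm~\ref{A:global} with $\lfloor q\rfloor$ in place of $q$. The course of the plan is a function of the random signal, so every node can compute it.

In the proof above, $T$ is now computed from $\lfloor q\rfloor$, and the idle period adds $o(T)$ to $P$. Rounding tightens each constraint in \eqref{E:select} by less than $1$, whereas $\nu^{(s)}$ has slack of order $T$ in each coordinate of $U$. It changes the objective by at most $|S|C$. All drift estimates are therefore unchanged up to $o(H)$.
\end{proof}

\subsection{Stability of local PBP}

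\begin{lemma}\label{L:lib}
Let $B\subseteq\NX$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] The restriction to $S(B)$ of any vector in $\Lambda$ belongs to $\Lambda(B)$.
\item[(ii)] There is a finite set $\LX_B\subseteq\Lambda(B)$, containing $0$ and determined by $\eta$ and the subnetwork $B$, with the following property. For all $U\subseteq S(B)$, $q\ge0$ and $\lambda^*\in\Lambda(B)$, some $\nu\in\LX_B$ supported in $U$ satisfies $\ip{q}{\nu}\ge(1-\eta)\sum_{s\in U}q_s\lambda^*_s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\nu\ge0$ lie below the restriction, and extend it by zeros. Then $\nu\in\Gamma$. Under a policy that stabilizes $\nu$, all vehicles come from $S(B)$, so (A2) applies to $B$ and $\NX\setminus B$. The outer part carries no traffic, and its disturbances are independent of those in $B$. A controller of the subnetwork $B$ can thus simulate the outer part with the random signal, and run the policy and its continuations $\pi^t$ with unchanged law. Since $B$ is at rest whenever the whole network is, the resulting policy is gridlock-free. Hence $\nu\in\Gamma(B)$.

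(ii) Let $c_s=\sup\{\nu_s:\nu\in\Lambda(B)\}$. Coordinates with $c_s=0$ vanish on $\Lambda(B)$ and may be discarded. If none remains, take $\LX_B=\{0\}$. Otherwise put $c=\min_sc_s>0$ and $\Delta=\eta c/|S(B)|$. Let $\LX_B$ consist of the points of $\Lambda(B)$ whose coordinates are multiples of $\Delta$. For nonempty $U$ put
\[
h=\sup_{\nu\in\Lambda(B)}\sum_{s\in U}q_s\nu_s\ \ge\ c\max_{s\in U}q_s .
\]
Take any point of $\Lambda(B)$, set its coordinates outside $U$ to zero, and round the others down to multiples of $\Delta$. The result lies in $\LX_B$, because $\Lambda(B)$ is down-closed. The weighted sum over $U$ falls by at most $\Delta\sum_{s\in U}q_s\le\eta h$. So the best point of $\LX_B$ supported in $U$ has value at least $(1-\eta)h$.
\end{proof}

\begin{theorem}[Stability of local PBP]\label{T:local}
In the model of Section~\ref{S:model}, Algorithm~\ref{A:local} is an $R$-local policy that does not depend on the arrival law. Put $\theta_s=(1-2D_s/R)_+^2$. Suppose that, for some $\lambda^*\in\Lambda$ and $\delta>0$,
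\begin{equation}\label{E:slack}
\lambda_s+\delta\le(1-\varepsilon)\theta_s\lambda^*_s\qquad\text{whenever }\lambda_s>0.
\end{equation}
Then the network is strongly stable, and
\[
\frac{\overline Q}{|S|}\le\frac{(a+7C^2)P}{2\delta}.
\]
The frame length $P$ depends only on $\varepsilon$, on $J$, and on the subnetworks that occur as blocks.
\end{theorem}

In particular, consider a family of networks with bounded $J$ and finitely many types of block, such as growing pieces of a periodic grid. For given $a$, $C$, $\varepsilon$ and $\delta$, the bound is independent of the size of the network.

\begin{proof}
\emph{Step 1: the policy is well defined and local.} We show by induction that the blocks with running plans are disjoint, that each evolves as its own subnetwork, and that all other nodes are at rest. Between starts this follows from (A2) and (A3). New blocks of the same frame are disjoint. When a new block $B$ is tested, every older running block $B'$ is past its first $T$ slots, so it has a node that is not at rest. If $B'$ meets $B$, that node is within distance $L$ of $B$, and $B$ does not start. This proves the claim.

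Nothing is admitted in the first $W$ slots of a frame. The queues at the start of a plan are thus at least $q$, and its offers are feasible. A node of $B$ needs to observe only $B$ and the nodes within distance $L$ of $B$. All of them are within distance $2L=R$ of it.

\emph{Step 2: each block is likely to start.} Condition on the history at the start of a frame and on the shift, and fix a new block $B$. At most $J$ nodes are within distance $L$ of $B$, so at most $J$ running blocks contain such a node. Each of them has completed its first $T$ slots. Its future is driven by its own disturbances and by fresh random signals, so (P3) remains valid given the history of the whole network. By Markov's inequality, it is still running after $W$ slots with probability at most $F/W$. Hence $B$ starts with probability at least $1-JF/W\ge1-\eta$.

\emph{Step 3: expected service.} Let $\bar A$ and $\bar Y$ be the total arrivals and admissions in the frame. Put $U_B=\{s\in S(B):q_s\ge2CT\}$. Every point of $\LX_B$ supported in $U_B$ is feasible in \eqref{E:select}, so Lemma~\ref{L:lib} gives
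\[
\ip{q}{\nu_B}\ge(1-\eta)\sum_{s\in U_B}q_s\lambda^*_s .
\]
Property (P2) holds for every value of the disturbances at the start of the plan, so it may be applied conditionally on the event that $B$ starts. With Step 2, this yields
\[
\EE\big[\ip{q}{\bar Y}\mid\text{history, shift}\big]\ge(1-\eta)^3\,T\sum_B\sum_{s\in U_B}q_s\lambda^*_s .
\]
In each coordinate direction, the shifted grid leaves $K_s$ uncut with probability at least $(1-D_s/L)_+$. The two directions are independent, so $K_s$ lies in one block with probability at least $\theta_s$. By \eqref{E:WT}, $(1-\eta)^3T\ge(1-\eta)^4P\ge(1-\varepsilon)P$. Averaging over the shift and using $\lambda^*_s\le C$, we obtain
\begin{align*}
\EE\ip{q}{\bar Y}&\ge(1-\varepsilon)P\sum_s\theta_s\lambda^*_sq_s\one\{q_s\ge2CT\}\\
&\ge(1-\varepsilon)P\sum_s\theta_s\lambda^*_sq_s-2|S|C^2P^2 .
\end{align*}

\emph{Step 4: drift.} We have $\EE\bar A=P\lambda$ and $\EE|\bar A-\bar Y|^2\le|S|(a+C^2)P^2$. Sources with $\lambda_s=0$ have $q_s=0$. Therefore \eqref{E:slack} gives, for $q'=q+\bar A-\bar Y$,
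\[
\tfrac12\EE|q'|^2-\tfrac12|q|^2\le-\delta P\|q\|+\tfrac12|S|(a+5C^2)P^2 .
\]
We may assume $\lambda\ne0$, so that $\delta\le C$ and $\lambda_s\le C$. The sum $Z$ of the queue lengths over the frame has $\EE Z\le P\|q\|+|S|CP^2$. Lemma~\ref{L:drift} now applies with $V(q)=\frac12|q|^2$, $P_0=P$ and $K=\frac12|S|(a+7C^2)P^2$.
\end{proof}

\section{Counterexamples}\label{S:counter}

All roads in this section obey the kinematic wave model with a triangular flow--density relation, capacity $1$, and equal forward and backward wave speeds. If a road stores $b$ vehicles, either wave crosses it in time $b/2$. We use Newell's solution \cite{Newell}, in the form of the link transmission model \cite{Jin}. For a road that starts empty, the cumulative entries $N^{\rm in}$ and exits $N^{\rm out}$ are the largest nondecreasing functions that vanish for $t\le0$ and satisfy
\begin{equation}\label{E:newell}
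N^{\rm out}(t)\le N^{\rm in}(t-b/2),\qquad N^{\rm in}(t)\le N^{\rm out}(t-b/2)+b,
\end{equation}
together with the boundary restrictions. These say that each curve has slope at most $1$ while its end of the road is open and slope $0$ otherwise, and that entries do not exceed what the source supplies.

\subsection{An isolated intersection}

PWBP \cite{LJ} acts in continuous time. It activates the phase with the largest sum, over its movements, of a weight times the flow that green would produce. Take all its movement constants equal to one. For an approach of length $l$ and density $\rho$ that leads to an exit arc with no further movements, the weight is $\int_0^l(x/l)\rho(x,t)\,dx$.

\begin{proposition}\label{P:pwbp}
For every $\lambda\in(0,1/2)$ there is an intersection with two conflicting approaches of capacity $1$, each fed at constant rate $\lambda$, with the following properties. Starting from empty, a fixed-time plan keeps both source queues at zero. Under PWBP with unit movement constants, one source queue grows linearly.
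\end{proposition}

\begin{proof}
Both approaches have flux $\min\{\rho,2-\rho\}$, so an approach of length $l$ stores $2l$. Take lengths $l_1=1$ and $l_2>2/\lambda^2$. The entrances have a single phase and are always open. The exit arcs never restrict the flow.

First alternate greens of unit length. A point queue fed at rate $\lambda<1/2$ at such a signal never exceeds $\lambda$. So the curve $N^{\rm in}(t)=\lambda t$ gives $N^{\rm out}(t)\ge\lambda(t-l_i)-\lambda$ on approach $i$. Then
\[
N^{\rm in}(t)-N^{\rm out}(t-l_i)\le2\lambda l_i+\lambda<2l_i .
\]
The storage constraint in \eqref{E:newell} never binds, and the sources stay empty.

Now apply PWBP. On approach 1, the weight and the flow are each at most $1$. At time $l_2$ the first vehicles of approach 2 reach its stop line, and its density is $\lambda$ throughout, whatever the signal has done before. Its weight times its flow is then $\lambda^2l_2/2>1$, so it receives green. Green leaves its density unchanged, so it keeps green forever. Approach 1 is never served again. Once it is full, its source queue grows at rate $\lambda$.
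\end{proof}

The proof of \cite[Theorem 3.1]{LJ} takes a stabilizing policy to satisfy a drift inequality at every state. With finite storage this does not follow from stabilizability. If the road fed by a long source queue is jammed at its entrance, that queue grows under every phase, and the instantaneous drift of its square is unbounded over such states. This is why Section~\ref{S:stab} measures drift over whole plans.

\subsection{Networks of short streets}

We return to slotted time and show that the order of the loss in Theorem~\ref{T:local} is unavoidable. Call a policy \emph{$R$-informed} if $u_n(t)$ may depend on the arrival law, the random signal and all of $\FX_t$, except for the current values $\xi_m(t)$ at nodes $m$ farther than $R$ from $n$. Every $R$-local policy is $R$-informed. It remains so if it also uses arbitrary messages that arrive one slot later.

\medskip\noindent\textbf{Network description.} Take a directed graph in which each node has at most one incoming arc. Each arc is a street of storage $b\le1/2$ with its own source at its tail, and its vehicles leave the network at its head. Each node also has a side source, whose vehicles cross that node and leave at once. All saturation flows are $1$, and $C=1$.

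All movements at a node conflict. In each slot, a node gives green to at most one of them: the entrance of one outgoing street, the exit of its incoming street, or its side source. The disturbance $\xi_n(t)$ says whether $n$ is blocked by an incident. Node $n$ is unblocked with probability $p_n>0$, independently over nodes and slots. A movement is \emph{open} if it has green at an unblocked node. There are no timers, and rest means that the streets are empty. Assumptions (A1)--(A3) hold.

For each value of $\xi$, fix a maximum matching $M^*(\xi)$ of the streets between unblocked nodes. Define a demand on the street sources $e$ and the side sources $n$ by
\[
\lambda^*_e=\PP\big(e\in M^*(\xi)\big),\qquad
\lambda^*_n=\PP\big(n\text{ is unblocked and not covered by }M^*(\xi)\big).
\]

\begin{lemma}\label{L:rigid}
In such a network, if only one end of a street is open in a slot, then at most $b$ vehicles cross that end. Moreover, $\lambda^*\in\Lambda$.
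\end{lemma}

\begin{proof}
The first claim holds because the content of a street lies in $[0,b]$.

For the second, we first show that a half-full street passes full flow whenever both ends are open. Load an empty street with volume $b/2$ in one slot, keeping its exit closed. Loading takes time $b/2$. In later slots, open or close both ends together, and offer $1$ whenever they are open. Let $G(t)$ be the total open time after the loading slot. The curves $N^{\rm out}=G$ and $N^{\rm in}=b/2+G$ satisfy \eqref{E:newell} after the loading slot, because both inequalities reduce to $G(t)-G(t-b/2)\le b/2$. They have the largest permitted slopes, so they are the solution. Thus each open slot admits exactly one unit.

Now let $0\le\nu\le\lambda^*$, and let exactly $\nu_s$ arrive at each source $s$ in every slot. Open each street of $M^*(\xi(t))$ whose queue is at least $1$, using the first such slot for loading. At each unblocked node not covered by $M^*(\xi(t))$, serve one unit from the side source if its queue is at least $1$. Keep all other movements closed.

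Count the loading slot as a full unit of service, which changes the queue by less than $1$. The resulting process is at least $-1$ and has increments bounded by $1$. For $t\ge1$, whenever it is at least $1$, its increment has mean $\nu_s-\lambda^*_s\le0$. Its second moment therefore grows at most linearly, and $\EE Q_s(t)=O(\sqrt t)$.

To clear the roads, make no offers and give green to all exits, which is possible because each node has at most one. By \eqref{E:newell}, a street empties within time $b/2+b<1$ of the first moment at which its exit is open. So the policy is gridlock-free with $F=1+\sum_n1/p_n$, and $\nu\in\Gamma$.
\end{proof}

\begin{theorem}[Limits of local control]\label{T:lower}
Let $R,D>0$, and suppose that either
\[
\text{(i)}\quad\alpha>1-\frac1{8\lfloor R/D\rfloor+7},\qquad\text{or}\qquad\text{(ii)}\quad R<D\ \text{ and }\ \alpha>0.
\]
Then there is a network of short streets, with all reaches at most $D$, in which every arrival law with mean $\alpha\lambda^*$ and every $R$-informed policy give $\liminf_t\EE\|Q(t)\|/t>0$. In case (i) the network is a corridor, and only its number of intersections depends on $R$.
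\end{theorem}

For $\alpha<1$ the demand $\alpha\lambda^*$ is strictly stabilizable by Lemma~\ref{L:rigid}, so global PBP does stabilize it.

\begin{proof}
(i) Put $k=\lfloor R/D\rfloor+1$. Place nodes $0,1,\dots,2k$ on a line at spacing $D$, with a street of storage $b=1/2$ from each node to the next. Let $p_0=p_{2k}=1/2$, and let all other nodes be always unblocked. Write $I$ for the number of unblocked nodes. A maximum matching has $k$ streets, unless both end nodes are blocked, when it has $k-1$. Thus $\EE I=2k$ and $\EE|M^*|=k-1/4$.

Give weight $1$ to street sources and weight $1/4$ to side sources. The weighted total of $\lambda^*$ is
\[
w^*=\EE|M^*|+\tfrac14\EE\big(I-2|M^*|\big)=\tfrac14\EE I+\tfrac12\EE|M^*|=k-\tfrac18 .
\]
Fix an $R$-informed policy. Let $M_t$ be the set of streets with both ends open in slot $t$. It is a matching between unblocked nodes. Credit each node with half of the street volume and a quarter of the side volume that cross it. A blocked node earns nothing. A node covered by $M_t$ earns at most $1/2$. Any other node earns at most $1/4$, by Lemma~\ref{L:rigid}. The total credit in the slot is therefore at most
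\begin{equation}\label{E:credit}
\tfrac14I+\tfrac12|M_t| .
\end{equation}

If exactly one end node is blocked, the unblocked nodes form a path with $2k$ nodes, which has a unique maximum matching. In one of these two cases that matching joins the middle node $k$ to node $k-1$. In the other it joins $k$ to $k+1$. Both end nodes are at distance $kD>R$ from the middle node. For $t\ge1$, its choice is therefore independent of their current status. Whatever it chooses, at least one of the two cases forces $|M_t|\le|M^*|-1$, and each case has probability $1/4$. Hence $\EE|M_t|\le\EE|M^*|-1/4$. By \eqref{E:credit}, the expected credit per slot is at most $w^*-1/8$.

The cumulative credit differs from the cumulative weighted admissions by half the volume on the streets, which is bounded. So the expected weighted queue at time $t$ is at least
\[
\big(\alpha w^*-w^*+\tfrac18\big)t-O(1).
\]
The slope is positive when $\alpha>1-1/(8k-1)$, which is condition (i).

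(ii) Choose $0<p<\min\{\alpha/4,1/2\}$ and an integer $k$ with $(1-p)^k\le1/2$. Take a central node that is always unblocked, with streets of storage $b=p$ to $k$ leaves at distance $D$. Each leaf is unblocked with probability $p$. Then $\sum_e\lambda^*_e=1-(1-p)^k\ge1/2$.

The center opens at most one entrance, and it sees the current status of no leaf. For $t\ge1$, the chosen leaf is thus unblocked with probability $p$. By Lemma~\ref{L:rigid}, the expected volume admitted to the streets is at most $p+b=2p$ per slot. The street sources receive at least $\alpha/2>2p$ per slot, so their total queue grows linearly in expectation.
\end{proof}

Let $\gamma(R,D)$ be the supremum of the fractions $\alpha$ with the following property: every network in the model of Section~\ref{S:model} with all reaches at most $D$ has an $R$-local policy that strongly stabilizes all arrival laws with mean in $\alpha\Lambda$.

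\begin{corollary}[Price of local information]
If $R<D$, then $\gamma(R,D)=0$. If $R\ge D$, then
\[
\frac{D}{15R}\ \le\ 1-\gamma(R,D)\ \le\ \frac{4D}{R}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{T:lower} gives the first claim. It also gives the left inequality, since $8\lfloor R/D\rfloor+7\le15R/D$ for $R\ge D$. For the right inequality, let $0<\alpha<(1-2D/R)_+^2$, and choose $\varepsilon$ with $\alpha<(1-\varepsilon)(1-2D/R)_+^2$. Every $\lambda\in\alpha\Lambda$ then satisfies \eqref{E:slack} for some $\delta>0$. By Theorem~\ref{T:local}, $\gamma(R,D)\ge(1-2D/R)_+^2\ge1-4D/R$.
\end{proof}

\section{Conclusion and outlook}\label{S:conc}

The guarantee stated for PWBP combines general traffic dynamics, unknown demand, maximum stability and local information. With metered entries, and relative to gridlock-free policies, the first three can be had together. In slotted networks with random incidents, local information has a cost. Its worst-case order is the ratio of trip reach to observation radius, and local PBP attains that order without any condition on storage or on the flux function.

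Three questions remain. First, our plans are obtained from stabilizing policies whose existence is assumed, and it would be useful to compute good libraries efficiently for particular traffic models. Second, Theorem~\ref{T:local} guarantees nothing to a source with reach at least $R/2$. Theorem~\ref{T:lower} shows that some restriction on reach is needed in general, but a weaker one might suffice when long trips are rare or when every road has substantial storage. Third, we do not know whether metering can be dropped from Theorems~\ref{T:global} and~\ref{T:local}.

\end{document}
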